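\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ld}{\mathrm{Ldim}}

\title{Strategic Learnability by Halving}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In strategic classification, agents change their features in order to be classified as positive. Cohen, Mansour, Moran and Shao proved that a class learnable with $M$ mistakes remains learnable with $O(Mk\log k)$ mistakes when each agent has at most $k$ possible manipulations, even if only the manipulated features are observed. Their proof follows a growing pool of weighted copies of the original learner.

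We give a simpler proof, in which the learner stores only a version space. We measure a version space by counting the leaves it reaches in a decision tree, discounted by depth. This count is so close to being additive that the halving argument for finite classes applies directly. It gives at most $M(2k+3)\ln(2k+3)$ mistakes, uses no outside results, and can also be run as a black-box reduction. The same count handles the other two online settings of Cohen et al., and improves their bound for unknown graphs. We also show that the order $Mk\log k$ is optimal for deterministic learners.
\end{abstract}

\section{Introduction}

People who know how they will be classified adapt to the classifier \citep{hardt}. A borrower, for example, can move debt between accounts and obtain a better score without becoming more likely to repay. A standard model records the available moves in a \emph{manipulation graph} \citep{zhang}: an arc from $x$ to $x'$ lets an agent with features $x$ present features $x'$.

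\citet{cohen} showed that learnability survives such behavior when the graph has out-degree at most $k$. Their paper treats several settings. We take as its main theorem the online bound for \emph{post-manipulation feedback} (Theorem~9 of the arXiv version), where the learner publishes a classifier first and then sees only the manipulated features. That theorem addresses the open question of \citet{aby}, and the paper's online algorithm for unknown graphs is built on it.

For a finite class $\cH$, this setting has an easy solution. \citet{aby} run the halving algorithm with a vote biased toward the positive label, and make $O(k\log|\cH|)$ mistakes. For infinite classes, \citet{cohen} instead take a vote among copies of a standard learner, which are reweighted and cloned as mistakes occur. This suggests a question:
\begin{center}
\textbf{Is the halving argument already enough for infinite classes?}
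\end{center}
The argument needs two properties of cardinality. A union is no larger than the sum of its parts, and the two sides of a split are together no larger than the whole. The obvious substitute for cardinality is $2^{\ld}$, where $\ld$ is the Littlestone dimension, but it fails the first property. On three points, the functions with at most one $1$ and those with at most one $0$ form two classes of dimension $1$ whose union has dimension $3$. We give a substitute that has the first property exactly and the second up to a factor close to $1$.

\subsection{Results Overview}

\paragraph{Post-Manipulation Feedback Setting}
Theorem~\ref{thm:main} recovers the bound of \citet{cohen} for every class, every graph, every standard learner and arbitrary tie-breaking. Our learner differs from theirs, but it is likewise deterministic, needs no time horizon, and reads only the neighborhood of the observed feature. The complete proof is in Section~\ref{sec:main}. Theorem~\ref{thm:lb} gives a matching lower bound.

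\paragraph{Fully Informative and Unknown Manipulation Graph Settings}
When the original features are shown in advance, unbiased halving with the same notion of size covers both settings at once (Theorem~\ref{thm:ug}). Separately, we give a short proof of the realizable PAC bound for unknown graphs (Theorem~\ref{thm:pac}). The main theorem does not depend on these additions. Table~\ref{tab} lists the online bounds.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Setting & \citet{cohen} & This paper\\
\midrule
Post-manipulation feedback & $O(dk\log k)$ & $O(dk\log k)$ (Thm~\ref{thm:main})\\
 & $\Omega(dk)$ & $\Omega(dk\log k)$ for $d\ge3$ (Thm~\ref{thm:lb})\\
Fully informative & $O(d\log k)$ & $O(d\log k)$ (Thm~\ref{thm:ug})\\
Unknown graph from a class $\cG$ & $O(dk\log k+\log|\cG|)$ & $O(d\log k+\log|\cG|)$ (Thm~\ref{thm:ug})\\
\bottomrule
\end{tabular}
\caption{Mistake bounds for deterministic learners on realizable sequences, with $d=\ld(\cH)$.}
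\label{tab}
\end{table}

\subsection{Related work}

The closest earlier proof is that of \citet{cohen}. Its technique of cloning weighted copies of a learner goes back to \citet{auer}; see also \citet{long}. The technique remains in use, for randomized strategic learners in \citet{hutton} and for bandit equivalence queries in \citet{braverman}. \citet{ayz} characterize the optimal deterministic mistake bound by a strategic Littlestone dimension that depends on both the class and the graph. Bounding that dimension by $O(k\log k\cdot\ld(\cH))$ is equivalent to the bound proved here.

From the earlier proofs we keep the biased threshold of \citet{aby} and the geometric decay of a potential. We dispense with the pool of experts, the rules for selecting, reweighting and cloning them, and the argument that tracks the weight of one correctly trained expert through its descendants. They are replaced by three elementary facts about one fixed set function.

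That function is a discounted version of the thicket shatter function of \citet{bhaskar}, which counts realizable leaves at a fixed depth. Its upper bound is a weighted form of the Sauer--Shelah lemma for trees \citep{rst,bhaskar}, and rests on the idea of describing a realizable path by a learner's mistakes \citep{bps}. \citet{ghazi} use the Sauer--Shelah lemma for trees to prove closure bounds. Halving with a substitute for cardinality appears in \citet{littlestone} and, with the number of shattered sets, in \citet{ahhm}. A supremum over unbalanced trees serves as a potential in \citet{filmus}. Our contribution is the observation that the discounted leaf count has both properties that biased halving needs.

\section{Model}

\subsection{Strategic Classification}
Let $\cX$ be any set and let $\cH\subseteq\{0,1\}^\cX$. A manipulation graph $G$ is a directed graph on $\cX$ without loops. We write $N_G(x)$ for the out-neighbors of $x$, and $N_G[x]=N_G(x)\cup\{x\}$. All graphs have out-degree at most $k$, where $k\ge1$. In asymptotic bounds, $\log k$ stands for $\log(k+1)$.

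\begin{definition}[Manipulation]
An agent is a pair $(x,y)\in\cX\times\{0,1\}$. Facing $h:\cX\to\{0,1\}$, the agent moves to an arbitrary $v\in N_G(x)$ with $h(v)=1$, provided that $h(x)=0$ and such a $v$ exists. Otherwise the agent stays at $v=x$. The resulting prediction is
\[
\bar h_G(x):=h(v)=\max_{z\in N_G[x]}h(z).
\]
\end{definition}

\subsection{Learning with Strategic Agents}
Let $G^\star$ be the true graph, and abbreviate $N_{G^\star}[x]$ to $N[x]$. In round $t$ the learner publishes any $h_t:\cX\to\{0,1\}$, an agent $(x_t,y_t)$ responds with $v_t$, and $y_t$ is revealed. The round is a \emph{mistake} if $h_t(v_t)\ne y_t$. The sequence of agents is \emph{realizable} if some $h^\star\in\cH$ satisfies
\begin{equation}\label{eq:real}
y_t=\max_{z\in N[x_t]}h^\star(z)\qquad\text{for all }t.
\end{equation}

A \emph{standard learner} $\cA$ maps a finite sequence of labeled points and a new point to a predicted label. It has \emph{mistake bound} $M$ for $\cH$ if it errs at most $M$ times along every sequence labeled by a member of $\cH$. The least possible $M$ is $\ld(\cH)$ \citep{littlestone}.

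\subsection{Information Available to the Learner}
\begin{enumerate}
\item \textbf{Fully Informative Setting:} $G^\star$ is known, and $x_t$ is shown before $h_t$ is chosen.
\item \textbf{Post-Manipulation Feedback Setting:} $G^\star$ is known, $x_t$ is hidden, and $v_t$ is shown after $h_t$ is chosen. Upper bounds carry over to the variant that shows $x_t$ in place of $v_t$, since the learner can then compute a valid response $v_t$ itself.
\item \textbf{Unknown Manipulation Graph Setting:} $x_t$ is shown before $h_t$ is chosen, and $v_t$ afterward. The learner knows only a finite class of graphs $\cG$. Realizability also requires some $G\in\cG$ with $N_G[x_t]=N[x_t]$ for all $t$.
\end{enumerate}

\section{Main Results}

\subsection{Online Learning in the Post-Manipulation Feedback Setting}\label{sec:main}

Fix a standard learner $\cA$ with mistake bound $M$ for $\cH$, and set
\[
\lambda=2k+3,\qquad \theta=\frac{\lambda}{\lambda+1},\qquad V_{x,y}=\{h\in V: h(x)=y\}.
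\]
A \emph{decision tree} is a finite binary tree, possibly a single leaf, in which each internal node carries a point of $\cX$ and has two outgoing edges labeled $0$ and $1$. A hypothesis $h$ \emph{reaches} the leaf found by starting at the root and taking the edge $h(x)$ at each node $x$.

\begin{definition}[Size]
The size of $V\subseteq\cH$ is
\[
\mu(V)=\sup_{\text{decision trees}}\ \sum_{\substack{\text{leaves $\ell$ reached}\\ \text{by some }h\in V}}\theta^{\mathrm{depth}(\ell)}.
\]
\end{definition}

\begin{lemma}\label{lem:size}
For all $U,V\subseteq\cH$ and $x\in\cX$:
\begin{enumerate}
\item[(a)] $\mu(U\cup V)\le\mu(U)+\mu(V)$;
\item[(b)] $\mu(V_{x,0})+\mu(V_{x,1})\le(1+1/\lambda)\,\mu(V)$;
\item[(c)] $1\le\mu(V)\le\lambda^M$ if $V\neq\emptyset$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A leaf reached by a member of $U\cup V$ is reached by a member of $U$ or of $V$.

(b) Attach any tree for $V_{x,0}$ and any tree for $V_{x,1}$ below a new root $x$. All depths grow by one, so $\mu(V)\ge\theta\,(\mu(V_{x,0})+\mu(V_{x,1}))$.

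(c) The one-leaf tree gives $\mu(V)\ge1$. For the upper bound, walk down any tree at random. At each node, take the edge that $\cA$ predicts from the path so far with probability $\theta$, and the other edge with probability $1-\theta=\theta/\lambda$. If a member of $\cH$ reaches $\ell$, then $\cA$ errs at most $M$ times on the path to $\ell$. The walk therefore ends at $\ell$ with probability at least $\theta^{\mathrm{depth}(\ell)}\lambda^{-M}$. These probabilities sum to at most $1$.
\end{proof}

Algorithm~\ref{alg} is biased halving with $\mu$ in place of cardinality.

\begin{algorithm}[H]
\caption{Biased halving}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} $V\leftarrow\cH$
\FOR{$t=1,2,\ldots$}
\STATE \underline{Prediction}: let $h_t(x)=1$ if and only if $\mu(V_{x,1})\ge\frac{2}{\lambda}\,\mu(V)$
\STATE \underline{Update}: after a mistake, let $V\leftarrow V_{v_t,0}$ if $y_t=0$, and $V\leftarrow\bigcup_{x\in N[v_t]}V_{x,1}$ if $y_t=1$
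\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\cH$ have a standard learner with mistake bound $M$, and let $G^\star$ have out-degree at most $k$. With post-manipulation feedback, Algorithm~\ref{alg} makes at most $M(2k+3)\ln(2k+3)$ mistakes on every realizable sequence. In particular, it makes $O(k\log k\cdot\ld(\cH))$ mistakes.
\end{theorem}

\begin{proof}
We check that each update keeps $h^\star$ in $V$ and multiplies $\mu(V)$ by at most $1-1/\lambda$.
\begin{itemize}
\item \underline{False positive.} By \eqref{eq:real}, $h^\star$ vanishes on $N[x_t]$, so $h^\star(v_t)=0$. Since $h_t(v_t)=1$, part (b) gives
\[
\mu(V_{v_t,0})\le\Big(1+\frac1\lambda-\frac2\lambda\Big)\mu(V)=\Big(1-\frac1\lambda\Big)\mu(V).
\]
\item \underline{False negative.} Here $v_t=x_t$ and $h_t$ vanishes on $N[v_t]$. By \eqref{eq:real}, $h^\star(x)=1$ for some $x\in N[v_t]$. Part (a) gives
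\[
\mu\Big(\bigcup_{x\in N[v_t]}V_{x,1}\Big)\le(k+1)\,\frac2\lambda\,\mu(V)=\Big(1-\frac1\lambda\Big)\mu(V).
\]
\end{itemize}
After $n$ mistakes, part (c) yields $1\le\mu(V)\le e^{-n/\lambda}\lambda^M$. Hence $n\le M\lambda\ln\lambda$.
\end{proof}

\paragraph{Black-box access}
The learner of \citet{cohen} accesses $\cH$ only through calls to $\cA$. Algorithm~\ref{alg} can be run in this way too, with the same bound. Let $V$ be a finite set of labeled sequences, initially containing only the empty one. Let $V_{x,y}$ be obtained by appending $(x,y)$ to every sequence in $V$, and put
\[
\mu(V)=\sum_{\sigma\in V}\lambda^{M-\mathrm{err}(\sigma)},
\]
where $\mathrm{err}(\sigma)$ counts the mistakes of $\cA$ along $\sigma$. Then (a) is clear. Part (b) holds with equality, because $\cA$ errs on exactly one of the two labels of $x$. Initially $\mu(V)=\lambda^M$. The two cases above show that $V$ always contains a sequence labeled by $h^\star$, so $\mu(V)\ge1$. The proof of Theorem~\ref{thm:main} thus applies unchanged.

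Each value $h_t(x)$ now takes finitely many calls to $\cA$, and $M$ cancels from the prediction rule. This version is a weighted vote, and so a close relative of the algorithm of \citet{cohen}. Unlike theirs, its update treats all sequences alike and never consults $\cA$.

\paragraph{Optimality}
The lower bound of \citet{cohen} is smaller than the upper bound by a factor of $\log k$. In Appendix~\ref{app:lb} we close this gap by adapting a construction from bandit multiclass learning \citep{long,geneson}.

\begin{theorem}\label{thm:lb}
For every $d\ge3$ and every prime $p\ge3$, there are a class with $\ld(\cH)\le d$ and a graph of maximum out-degree $p$ such that every deterministic learner with post-manipulation feedback makes at least $\frac12(d-2)(p-2)\ln p$ mistakes on some realizable sequence.
\end{theorem}

For $k\ge3$, taking an odd prime $p\in[k/2,k]$ gives $\Omega(dk\log k)$.

\subsection{Extension to the Fully Informative and Unknown Graph Settings}

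A learner who sees $x_t$ first can obtain either prediction by publishing a constant classifier, so the vote needs no bias.

\begin{theorem}\label{thm:ug}
Let $\cH$ have a standard learner with mistake bound $M$. In the unknown manipulation graph setting, there is a deterministic learner that makes at most $6\,(M\ln(2k+3)+\ln|\cG|)$ mistakes on every realizable sequence. The fully informative setting is the case $\cG=\{G^\star\}$.
\end{theorem}

In the PAC version of this setting, the agents are drawn independently from a distribution $\mathcal D$ and break ties uniformly at random. After $T$ rounds the learner outputs a classifier $h$, whose \emph{strategic loss} is $\Pr_{\mathcal D}(\bar h_{G^\star}(x)\ne y)$. The distribution is \emph{realizable} if some member of $\cH$ has strategic loss zero and some $G\in\cG$ has $N_G[x]=N[x]$ almost surely. The following implies Theorem~6 of \citet{cohen}.

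\begin{theorem}\label{thm:pac}
Let $\cH$ have VC dimension $d\ge1$, and let $\epsilon,\delta\in(0,1/2)$. There is a learner that, for every realizable distribution, attains strategic loss at most $\epsilon$ with probability at least $1-\delta$ after
\[
T=O\Big(\frac{(d\log k+\log|\cG|)\log(1/\epsilon)+k\log(|\cG|/\delta)}{\epsilon}\Big)
\]
rounds.
\end{theorem}

Both proofs are in Appendix~\ref{app:ug}.

\section{Discussion}

For the purposes of halving, a class with mistake bound $M$ behaves like a finite class with $(2k+3)^M$ members. This accounts for the upper bounds in all three online settings: they are the finite-class bounds with $\log|\cH|$ replaced by $M\log(2k+3)$.

We make no claim about running time. The size $\mu$ may be hard to compute, and the black-box version may store $(k+1)^n$ sequences after $n$ mistakes. We also do not revisit the agnostic results or the remaining lower bounds of \citet{cohen}. Finally, Theorem~\ref{thm:lb} concerns deterministic learners. For randomized learners and long horizons, \citet{hutton} prove a lower bound of $\Omega(dk)$, and we do not know whether the factor $\log k$ is needed there.

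\begin{thebibliography}{99}
\bibitem[Ahmadi et~al.(2023)]{aby} S.~Ahmadi, A.~Blum, and K.~Yang. Fundamental bounds on online strategic classification. In \emph{EC}, 2023. arXiv:2302.12355.
\bibitem[Ahmadi et~al.(2024)]{ayz} S.~Ahmadi, K.~Yang, and H.~Zhang. Strategic Littlestone dimension: Improved bounds on online strategic classification. arXiv:2407.11619, 2024.
\bibitem[Alon et~al.(2021)]{ahhm} N.~Alon, S.~Hanneke, R.~Holzman, and S.~Moran. A theory of PAC learnability of partial concept classes. In \emph{FOCS}, 2021.
\bibitem[Auer and Long(1999)]{auer} P.~Auer and P.~M. Long. Structural results about on-line learning models with and without queries. \emph{Machine Learning}, 36:147--181, 1999.
\bibitem[Barron and Cover(1991)]{barron} A.~R. Barron and T.~M. Cover. Minimum complexity density estimation. \emph{IEEE Transactions on Information Theory}, 37, 1991.
\bibitem[Ben-David et~al.(2009)]{bps} S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz. Agnostic online learning. In \emph{COLT}, 2009.
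\bibitem[Bhaskar(2021)]{bhaskar} S.~Bhaskar. Thicket density. \emph{Journal of Symbolic Logic}, 86, 2021.
\bibitem[Blumer et~al.(1989)]{blumer} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{Journal of the ACM}, 36, 1989.
\bibitem[Braverman et~al.(2026)]{braverman} M.~Braverman, R.~Livni, Y.~Mansour, S.~Moran, and K.~Nissim. Learning from equivalence queries, revisited. arXiv:2604.04535, 2026.
\bibitem[Cohen et~al.(2024)]{cohen} L.~Cohen, Y.~Mansour, S.~Moran, and H.~Shao. Learnability gaps of strategic classification. In \emph{COLT}, 2024. arXiv:2402.19303.
\bibitem[Filmus et~al.(2023)]{filmus} Y.~Filmus, S.~Hanneke, I.~Mehalel, and S.~Moran. Optimal prediction using expert advice and randomized Littlestone dimension. In \emph{COLT}, 2023. arXiv:2302.13849.
\bibitem[Geneson(2021)]{geneson} J.~Geneson. A note on the price of bandit feedback for mistake-bounded online learning. \emph{Theoretical Computer Science}, 874:42--45, 2021.
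\bibitem[Ghazi et~al.(2020)]{ghazi} B.~Ghazi, N.~Golowich, R.~Kumar, and P.~Manurangsi. Near-tight closure bounds for Littlestone and threshold dimensions. arXiv:2007.03668, 2020.
\bibitem[Hardt et~al.(2016)]{hardt} M.~Hardt, N.~Megiddo, C.~Papadimitriou, and M.~Wootters. Strategic classification. In \emph{ITCS}, 2016.
\bibitem[Hutton et~al.(2026)]{hutton} C.~Hutton, A.~Melrod, and H.~Shao. On randomized algorithms in online strategic classification. arXiv:2602.06257, 2026.
\bibitem[Littlestone(1988)]{littlestone} N.~Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning}, 2:285--318, 1988.
\bibitem[Long(2020)]{long} P.~M. Long. New bounds on the price of bandit feedback for mistake-bounded online multiclass learning. \emph{Theoretical Computer Science}, 808:159--163, 2020.
\bibitem[Rakhlin et~al.(2015)]{rst} A.~Rakhlin, K.~Sridharan, and A.~Tewari. Sequential complexities and uniform martingale laws of large numbers. \emph{Probability Theory and Related Fields}, 161, 2015.
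\bibitem[Zhang and Conitzer(2021)]{zhang} H.~Zhang and V.~Conitzer. Incentive-aware PAC learning. In \emph{AAAI}, 2021.
\end{thebibliography}

\appendix

\section{Post-Manipulation Feedback Setting}\label{app:lb}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
We use the linear functions and the second-moment method of \citet{long} and \citet{geneson}, on a three-layer graph like that in Proposition~14 of \citet{cohen}. For each $z\in\F_p^d$, create nodes $z'$, $z$ and $(z,j)$ for $j\in\F_p$, with arcs $z'\to z$ and $z\to(z,j)$. For $a\in\F_p^d$, let $h_a$ be positive exactly on the nodes $(z,\langle a,z\rangle)$. Let $\cH=\{h_a:a\in\F_p^d\}$.

A standard learner can keep the affine space of all $a$ that fit the positive examples so far, and predict $1$ only when all these $h_a$ do. It errs only on positive examples, and each mistake lowers the dimension of the space. Hence $\ld(\cH)\le d$.

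The adversary keeps a set $A$ of vectors that realize the past agents, initially $A=\F_p^d$, and plays while $|A|\ge p^2$. Let $A_{z,j}=\{a\in A:\langle a,z\rangle=j\}$. Two distinct vectors have the same inner product with a uniformly random $z$ with probability $1/p$. Therefore
\[
\mathbb E_z\sum_j\Big(|A_{z,j}|-\frac{|A|}p\Big)^2=|A|+\frac{|A|(|A|-1)}p-\frac{|A|^2}p\le|A|.
\]
So the adversary can fix a $z$ with $|A_{z,j}|\le|A|/p+\sqrt{|A|}\le2|A|/p$ for every $j$. It then forces a mistake as follows.
\begin{itemize}
\item If $h_t(z,j)=1$ for some $j$, it sends the agent $((z,j),0)$ and removes $A_{z,j}$ from $A$.
\item Otherwise, if $h_t(z)=1$, it sends $(z',0)$. Every $h_a$ realizes this agent.
\item Otherwise it sends $(z,1)$. Again every $h_a$ realizes this agent.
\end{itemize}
Each round keeps at least a fraction $1-2/p>0$ of $A$, so the sequence is realizable. If the adversary stops after $n$ rounds, then $p^d(1-2/p)^n<p^2$. Since $-\ln(1-2/p)\le2/(p-2)$, this gives $n>\frac12(d-2)(p-2)\ln p$.
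\end{proof}

\section{Fully Informative and Unknown Manipulation Graph Settings}\label{app:ug}

\subsection{PAC Learning}

We use two classical facts about a class of VC dimension at most $D$, where $D\ge1$, under the usual measurability assumptions \citep[see][]{blumer}. First, it has at most $(em/D)^D$ labelings of $m\ge D$ points. Second, with probability at least $1-\delta$, every member that fits $O((D\log(1/\epsilon)+\log(1/\delta))/\epsilon)$ independent examples has error at most $\epsilon$. We learn the graph by maximum likelihood, with the standard Hellinger affinity argument \citep[see, e.g.,][]{barron}.

\begin{proof}[Proof of Theorem~\ref{thm:pac}]
Let $R_G(x)=N_G(x)$ if this set is nonempty, and $R_G(x)=\{x\}$ otherwise. As in \citet{cohen}, publish the classifier that is negative only at $x_t$, so that $v_t$ is uniform on $R_{G^\star}(x_t)$. Among the pairs $(G,h)\in\cG\times\cH$ with $\bar h_G(x_t)=y_t$ for all $t$, choose one that maximizes
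\[
L(G)=\prod_{t=1}^T\frac{\mathbf 1(v_t\in R_G(x_t))}{|R_G(x_t)|},
\]
and output $h$. By realizability, the chosen graph has $L(G)\ge L(G^\star)>0$ almost surely. The strategic loss is at most $\Pr(\bar h_G(x)\ne y)+\Pr(R_G(x)\ne R_{G^\star}(x))$. We show that each term is at most $\epsilon$ with probability at least $1-\delta$. The theorem follows by halving $\epsilon$ and $\delta$.

\emph{First term.} This is the counting argument of \citet{cohen}. Given $G$, the values of $\bar h_G$ on $n$ points depend on at most $n(k+1)$ values of $h$. If the class of all $\bar h_G$ shatters $n\ge d$ points, then $2^n\le|\cG|(en(k+1)/d)^d$. Using $\log_2(n/d)\le n/(2d)+1$, we get $n\le2\log_2|\cG|+2d\log_2(2e(k+1))$. The second classical fact now applies.

\emph{Second term.} Fix $G\in\cG$, and write $A=R_{G^\star}(x)$ and $B=R_G(x)$. If $A\ne B$, then $|A\cap B|$ is at most the smaller of $|A|,|B|$ and at most the larger minus one. In that case $|A\cap B|/\sqrt{|A||B|}\le\sqrt{1-1/k}\le1-1/(2k)$. So if $\Pr(A\ne B)>\epsilon$, Markov's inequality gives
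\[
\Pr\big(L(G)\ge L(G^\star)\big)\le\mathbb E\sqrt{\frac{L(G)}{L(G^\star)}}=\Big(\mathbb E_x\frac{|A\cap B|}{\sqrt{|A||B|}}\Big)^T\le e^{-\epsilon T/(2k)}.
\]
A union bound over $\cG$ finishes the proof when $T\ge2k\ln(|\cG|/\delta)/\epsilon$.
\end{proof}

\subsection{Online Learning}

\begin{proof}[Proof of Theorem~\ref{thm:ug}]
For a finite set $S\subseteq\cX$, let $V_{S,0}$ consist of the members of $V$ that vanish on $S$. Let $V_{S,1}=V\setminus V_{S,0}$ and $f(S)=\mu(V_{S,0})+\mu(V_{S,1})$. Adding a point $x$ to $S$ splits $V_{S,0}$ at $x$ and merges the positive part into $V_{S,1}$. By Lemma~\ref{lem:size}(a,b),
\[
f(S\cup\{x\})\le(1+1/\lambda)\,\mu(V_{S,0})+\mu(V_{S,1})\le(1+1/\lambda)f(S).
\]
Since $f(\emptyset)=\mu(V)$, every $S$ with $|S|\le k+1$ satisfies
\begin{equation}\label{eq:split}
\mu(V_{S,0})+\mu(V_{S,1})\le(1+1/\lambda)^{k+1}\mu(V)\le\sqrt e\,\mu(V).
\end{equation}

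Keep a version space $V^G$ for each $G\in\cG$, initially $\cH$, and let $\Phi=\sum_G\mu(V^G)$. On seeing $x_t$, compute $\Phi_y=\sum_G\mu\big(V^G_{N_G[x_t],y}\big)$ for $y=0,1$. Publish the constant classifier $y$ for which $\Phi_y$ is larger, breaking ties arbitrarily. After a mistake, replace each $V^G$ by $V^G_{N_G[x_t],y_t}$. By \eqref{eq:split}, the new value of $\Phi$ is
\[
\min(\Phi_0,\Phi_1)\le\frac{\sqrt e}{2}\,\Phi\le e^{-1/6}\,\Phi.
\]
For the graph $G$ given by realizability, $h^\star$ never leaves $V^G$. After $n$ mistakes, Lemma~\ref{lem:size}(c) therefore gives $1\le\Phi\le e^{-n/6}|\cG|\lambda^M$, which is the claimed bound.
\end{proof}

\end{document}
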